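\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[authoryear]{natbib}

\newcommand{\vw}{\bm{w}}
\newcommand{\vwh}{\hat{\bm{w}}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\va}{\bm{a}}
\newcommand{\vb}{\bm{b}}
\newcommand{\ve}{\bm{e}}
\newcommand{\vyh}{\hat{\bm{y}}}
\newcommand{\vyt}{\tilde{\bm{y}}}
\newcommand{\veps}{\bm{\epsilon}}
\newcommand{\vxi}{\bm{\xi}}
\newcommand{\vphi}{\bm{\phi}}
\newcommand{\Dp}{\Delta\bm{\phi}}
\newcommand{\np}{\delta\bm{\phi}}
\newcommand{\Nc}{\mathcal{N}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Yc}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\ld}{\bar{\ell}_{dith}}
\newcommand{\gap}{\operatorname{gap}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
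\newtheorem{proposition}[theorem]{Proposition}

\begin{document}

\title{Consistent Risk Minimization in Structured Prediction\\ using a Single Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A surrogate loss for structured prediction is consistent in the strong sense if, for every finite- or infinite-dimensional feature map, its regularized minimizers approach the best risk of a linear decoder. The ramp and probit losses have this property, but they need at least two inference operations per example. Karmon and Keshet proposed the orbit loss in order to obtain it with one. We show that their consistency theorem is false as stated, and that no loss computed from the same information can repair it. We then prove that one inference is nevertheless enough. Our loss, the dithered orbit loss, decodes once with perturbed weights and adds a term that correlates the perturbation with the decoded label. It is consistent for every bounded cost, with no margin assumption and no cost-augmented inference, and the guarantee holds for the ordinary deterministic decoder. We also prove a PAC-Bayesian generalization bound for that decoder whose complexity terms involve neither the dimension nor the number of labels. For well-separated features, the resulting rate is minimax optimal whenever the sample size is at most polynomial in the number of labels.
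\end{abstract}

\section{Introduction}

Two facts shape the design of learning algorithms for structured outputs such as transcriptions, parse trees and segmentations. The first is that each application judges predictions by its own cost, which often does not decompose over the parts of the output. The second is that inference, the search for the highest-scoring output, is a combinatorial problem that dominates the running time. We would therefore like a training criterion that provably minimizes the expected cost, or risk, and calls the decoder as rarely as possible.

The standard criterion is the average of a surrogate loss plus a multiple of the squared norm of the weights. The surrogate is \emph{consistent in the strong sense} if, for every feature map of finite or infinite dimension, the minimizers of this criterion approach the best risk of a linear decoder. The structured perceptron \citep{Collins02} and conditional random fields \citep{Lafferty01} do not use the cost. The structural SVM \citep{Tsochantaridis05} does, but it is not consistent \citep{McAllester07}.

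Several non-convex methods aim at the risk itself: direct loss minimization \citep{McAllester10}, the ramp loss \citep{Do08} and the probit loss \citep{Keshet11}. The first two take two inference operations per example, one of them cost-augmented, and the third is an expectation over perturbed inferences. \citet{McAllesterKeshet11} proved that the ramp and probit losses are consistent in the strong sense, with the risk measured for a decoder whose weights are perturbed at test time. Theirs is the closest valid result to ours. More recently, \citet{GuptaHuang24} obtained best-in-class guarantees for a deterministic decoder, using two inferences, a linear cost and a smoothness assumption on the distribution of the scores. \citet{Aubin24} analyzed exactly smoothed risks with finitely many parameters. They control the probability that noise changes the prediction through conditions on the distribution. Margin bounds for deterministic decoders were given by \citet{ElBalghiti19} and \citet{Mustafa21}, among others. The losses in those bounds cannot be computed from the predicted label alone.

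\citet{KarmonKeshet15} introduced the orbit loss, which needs only one ordinary inference. Their main theorem asserts its consistency, again for a perturbed decoder. The argument assumes that the predicted label beats all others by a fixed margin, and they ask for a comparison with the probit loss that improves on this dependence. We show that the difficulty lies in the loss itself. The only possible minimizer of the regularized orbit loss is the zero vector, so the theorem fails. Moreover, every loss that decodes at the current weights and sees the result only through labels and inner products fails as well.

The purpose of this paper is to prove consistency with a single inference, together with a stronger conclusion. We attach to each training example one Gaussian vector, drawn once and then kept fixed, and add it to the weights before decoding. We also add to the loss the inner product of this vector with the features of the decoded label. Our main result, Theorem~\ref{thm:consistency}, says that the risk of the \emph{deterministic} decoder trained in this way converges almost surely to the optimum. It assumes no margin and no smoothness of the distribution, and it allows label sets of unbounded size. Its conditions on the regularization are just $\lambda_m\to\infty$ and $\lambda_m/m\to0$. To our knowledge this is the first surrogate that is evaluated with one ordinary inference and is consistent in the strong sense. We also give a margin-free comparison with the probit loss, a finite-sample bound, and a lower bound on the rate. Like the earlier consistency theorems, ours concerns global near-minimizers of a non-convex objective.

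Section~\ref{sec:settings} fixes the notation and Section~\ref{sec:loss} defines the loss. Section~\ref{sec:analysis} proves the generalization bound and the consistency theorem. Section~\ref{sec:lower} contains the negative results, and Section~\ref{sec:discussion} discusses what remains open.

\section{Formal Settings}\label{sec:settings}

Examples $(\vx,\vy)$ are drawn from an unknown distribution $\rho$. Each input has a finite set $\Yc(\vx)$ of $K(\vx)\ge2$ candidate labels, which contains the target and is taken from a countable set $\Yc$. The cost satisfies $\ell(\vy,\va)\in[0,1]$ and $\ell(\vy,\vy)=0$. The features $\vphi(\vx,\va)$ lie in $\Hc$, which is either $\mathbb{R}^d$ or the space of square-summable sequences. All maps are measurable. The decoder with weights $\vw\in\Hc$ is
\[
\vyh_{\vw}=\vyh_{\vw}(\vx)=\operatorname*{argmax}_{\va\in\Yc(\vx)}\ \vw\cdot\vphi(\vx,\va),
\]
with ties broken by a fixed order on $\Yc$. Following \citet{KarmonKeshet15}, we write
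\[
\Dp(\va,\vb)=\vphi(\vx,\va)-\vphi(\vx,\vb),\qquad
\np(\va,\vb)=\Dp(\va,\vb)/\|\Dp(\va,\vb)\|,
\]
and $\np(\va,\va)=\bm 0$. This notation presupposes that distinct candidates have distinct features, so that the \emph{separation}
\[
\kappa(\vx)=\min_{\va\ne\vb}\|\Dp(\va,\vb)\|
\]
is positive. The separation is a property of the feature map and does not involve $\vw$.

Throughout, $\veps$, $\veps'$ and $\vxi$ are independent vectors of independent standard normal coordinates, and $\Phi$ is the standard normal distribution function. In infinite dimension $\veps\notin\Hc$. However, for each $\vx$ the finitely many series $\veps\cdot\vphi(\vx,\va)$ converge almost surely, and $\veps$ acts as a standard normal vector in the finite-dimensional span of the features of $\vx$. On the null set where a series diverges we set the scores to zero.

Let $W(\veps,\vx)=\max_{\va,\vb}\veps\cdot\Dp(\va,\vb)$. We normalize the features so that
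\begin{equation}\label{eq:norm}
\|\Dp(\va,\vb)\|\le1\qquad\text{and}\qquad \E\,W(\veps,\vx)<\infty .
\end{equation}
This loses no generality. Multiplying $\vphi(\vx,\cdot)$ by a positive function of $\vx$ changes no prediction. If the features of $\vx$ have diameter at most $D(\vx)$, then $\E_{\veps}W\le 2D(\vx)\sqrt{\ln K(\vx)}$, so dividing them by $D(\vx)\sqrt{1+\ln K(\vx)}$ gives \eqref{eq:norm} for every $\rho$. When $K(\vx)$ is bounded, the first condition in \eqref{eq:norm} implies the second.

The risk and the probit risk are
\[
L(\vw)=\E\,\ell(\vy,\vyh_{\vw}),\qquad L_{probit}(\vw)=\E\,\ell(\vy,\vyh_{\vw+\veps}).
\]
Call $\vu\in\Hc$ \emph{tie-free} if its highest-scoring label is unique for almost every $\vx$. Our benchmark is
\[
L^*=\inf\{L(\vu):\ \vu\text{ is tie-free}\}.
\]
Lemma~\ref{lem:benchmark} shows that $L^*$ is the infimum risk over all of $\Hc$ when a tie is charged its worst cost, as in \citet{McAllesterKeshet11}. It also shows that $L^*=\inf_{\vw}L_{probit}(\vw)$, so no theorem about the probit risk can reach a smaller limit.

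\section{Dithered Orbit Loss}\label{sec:loss}

The orbit loss of \citet{KarmonKeshet15} can be written as
\[
\bar\ell_{orbit}(\vw,\vx,\vy)=\Phi\big(\vw\cdot\np(\vyh_{\vw},\vy)\big)\,\ell(\vy,\vyh_{\vw}).
\]
Given a noise vector $\veps$, we instead perform the single inference $\vyt=\vyh_{\vw+\veps}(\vx)$. For parameters $\alpha,\tau>0$, the \emph{dithered orbit loss} is
\begin{equation}\label{eq:loss}
\ld(\vw,\veps,\vx,\vy)=\Phi(\alpha t)\,\ell(\vy,\vyt)+\tau\,\veps\cdot\Dp(\vyt,\vy),
\end{equation}
where
\[
t=\max\big\{\vw\cdot\np(\vyt,\vy),\ (\vw+\veps)\cdot\np(\vyt,\vy)\big\}.
\]
Setting $\veps=\bm0$ and $\alpha=1$ recovers the orbit loss. The cost is evaluated at one pair of labels and never enters the inference, so it need not be decomposable.

For each of $m$ i.i.d.\ examples we draw one independent noise vector $\veps_i$. The training objective is
\begin{equation}\label{eq:objective}
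J_m(\vw)=\frac1m\sum_{i=1}^m\ld(\vw,\veps_i,\vx_i,\vy_i)+\frac{\lambda}{2m}\|\vw\|^2 .
\end{equation}
It contains no expectation to be approximated, and its exact value takes $m$ inferences.

Wherever $\vyt$ is locally constant in $\vw$, a gradient step of size $\beta$ on one example has the perceptron-like form of the orbit update:
\begin{equation}\label{eq:update}
\vw\gets\Big(1-\frac{\beta\lambda}{m}\Big)\vw+\frac{\beta\alpha}{\sqrt{2\pi}}\,e^{-\alpha^2t^2/2}\,\ell(\vy,\vyt)\,\np(\vy,\vyt).
\end{equation}
As with the orbit loss, this derivative ignores the jumps that occur when the label changes. The second term of \eqref{eq:loss} acts only through those jumps. Our theorems are about \eqref{eq:objective}, and we do not claim that \eqref{eq:update} minimizes it.

To see the role of the second term, define
\[
S(\vw,\vx)=\E_{\veps}\big[\veps\cdot\Dp(\vyh_{\vw+\veps},\vy)\big],\qquad
p(\vw,\vx)=\P_{\veps}\big[\vyh_{\vw+\veps}\ne\vyh_{\vw}\big].
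\]
The first quantity does not depend on $\vy$. The inner product of $\veps$ with a fixed vector has mean zero, and the proof of Lemma~2 of \citet{KarmonKeshet15} treats the perturbed label as if it were fixed. In fact the decoder favors labels that are aligned with the noise, so $S$ is positive. We will show that this bias dominates a multiple of $p$. Thus one inference can penalize unstable predictions without ever computing $\vyh_{\vw}$.

The quantity $S$ is known in other settings. It is a covariance penalty in the sense of \citet{Stein81} and \citet{Efron04}, and \citet{Ramani08} estimate such penalties with a single random probe. It is also the Laplacian of the smoothed maximum studied by \citet{Abernethy14} and \citet{Berthet20}. Here it takes the place of a margin assumption.

\section{Analysis}\label{sec:analysis}

We first relate $S$ to $p$. We then bound the loss from below by a Gaussian average, which gives the generalization bound, and finally we prove consistency. Recall that $X$ is $\nu$-sub-Gaussian if $\E e^{s(X-\E X)}\le e^{\nu s^2/2}$ for all real $s$. A variable with values in an interval of length $b$ is $b^2/4$-sub-Gaussian, and a $1$-Lipschitz function of a standard normal vector is $1$-sub-Gaussian \citep[Lemma~2.2 and Theorem~5.5]{BLM13}. We use the following standard bound \citep{Catoni07,Alquier16}.

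\begin{theorem}[PAC-Bayesian bound]\label{thm:pb}
Let $z,z_1,\dots,z_m$ be i.i.d., let $P$ be a fixed prior, and let $f(\theta,z)$ be $\nu$-sub-Gaussian for $P$-almost every $\theta$. Fix $\gamma>0$. With probability at least $1-\delta$, every distribution $Q$ satisfies
\[
\E_{\theta\sim Q}\Big[\E_z f(\theta,z)-\frac1m\sum_{i=1}^m f(\theta,z_i)\Big]
\le\frac{\nu}{2\gamma}+\frac{\gamma}{m}\Big(\mathrm{KL}(Q\|P)+\ln\frac1\delta\Big).
\]
\end{theorem}

We apply it with $z=(\veps,\vx,\vy)$. The divergence of the product measure $\Nc(\vw,s^2\bm I)$ from $\Nc(\bm0,s^2\bm I)$ is $\|\vw\|^2/(2s^2)$, in infinite as well as finite dimension.

\begin{lemma}\label{lem:iso}
For all $\vw$ and $\vx$,
\[
S(\vw,\vx)\ge\frac{\kappa(\vx)}{\sqrt{2\pi}}\;p(\vw,\vx).
\]
\end{lemma}

The proof writes $S$ as a weighted area of the decision boundaries and then uses isoperimetry. Boundary formulas of this kind for covariance penalties appear in \citet{Mikkelsen18}.

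\begin{proof}
Let $V$ be the span of the vectors $\Dp(\va,\vb)$, and let $\varphi$ be the standard normal density on $V$. Consider the polyhedra
\[
C_{\va}=\{\ve\in V:\ (\vw+\ve)\cdot\Dp(\va,\vb)\ge0\ \text{for all }\vb\}.
\]
The Gaussian measure of $C_{\va}$ is $p_{\va}=\P[\vyh_{\vw+\veps}=\va]$. If $\va\neq\vyh_{\vw}$, then $C_{\va}$ lies in the half-space $\ve\cdot\Dp(\va,\vyh_{\vw})\ge0$. Hence
\begin{equation}\label{eq:half}
p_{\va}\le1/2\qquad\text{for all }\va\ne\vyh_{\vw}.
\end{equation}

Keep only the polyhedra with nonempty interior. They cover $V$ and have disjoint interiors. Up to sets of zero surface measure, the boundary of $C_{\va}$ is partitioned into the sets $C_{\va}\cap C_{\vb}$, $\vb\ne\va$, on which the inward unit normal is $\np(\va,\vb)$. Let $A_{\va\vb}=A_{\vb\va}$ be the surface integral of $\varphi$ over $C_{\va}\cap C_{\vb}$. Since $\nabla\varphi(\ve)=-\ve\,\varphi(\ve)$, the divergence theorem gives
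\[
\int_{C_{\va}}\ve\,\varphi(\ve)\,d\ve=\sum_{\vb\ne\va}A_{\va\vb}\,\np(\va,\vb).
\]
Take the inner product with $\Dp(\va,\vy)$, sum over $\va$, and combine the terms $(\va,\vb)$ and $(\vb,\va)$. This yields
\[
S(\vw,\vx)=\frac12\sum_{\va}\sum_{\vb\ne\va}A_{\va\vb}\|\Dp(\va,\vb)\|
\ge\frac{\kappa(\vx)}2\sum_{\va}\sum_{\vb\ne\va}A_{\va\vb}.
\]
The last inner sum is the Gaussian surface area of $C_{\va}$. The Gaussian isoperimetric inequality \citep{SudakovTsirelson74,Borell75} states that this area is at least $\Phi'(\Phi^{-1}(p_{\va}))$. The function $\Phi'\circ\Phi^{-1}$ is concave, vanishes at $0$, and equals $1/\sqrt{2\pi}$ at $1/2$. By \eqref{eq:half}, the area is therefore at least $2p_{\va}/\sqrt{2\pi}$ for each $\va\ne\vyh_{\vw}$. These $p_{\va}$ sum to $p(\vw,\vx)$.
\end{proof}

Theorem~\ref{thm:pb} controls averages over the weights, whereas our loss is a discontinuous function of $\vw$ with its noise held fixed. The next lemma connects the two. For an example $(\vx,\vy)$, let
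\[
h(\vu)=\max_{\va}\ \vu\cdot\Dp(\va,\vy)
\]
be the perceptron loss. It is convex and, by \eqref{eq:norm}, $1$-Lipschitz. Define
\begin{align*}
g(\vv,\vv')&=\ell(\vy,\vyh_{\vv})+2\,\I\{\vyh_{\vv}\ne\vyh_{\vv'}\},\\
Z(\vv,\veps)&=2h(\vv+\veps/2)-2\,\E_{\veps'}h(\vv+\veps'/2).
\end{align*}
Let $Q_{\vw}$ be the law of two independent draws $\vv,\vv'$ from $\Nc(\vw,\bm I/16)$. The use of the disagreement between two posterior draws follows \citet{Lacasse06}.

\begin{lemma}\label{lem:pointwise}
Let $\alpha\ge4$. For all $\vw$, $\veps$, $\vx$ and $\vy$,
\begin{align}
\ell(\vy,\vyh_{\vw})&\le\E_{Q_{\vw}}\,g(\vv,\vv'),\label{eq:costg}\\
\E_{Q_{\vw}}\big[g(\vv,\vv')+\tau Z(\vv,\veps)\big]&\le\ld(\vw,\veps,\vx,\vy)+3\,\I\{\tau\kappa(\vx)<75\}.\label{eq:gloss}
\end{align}
\end{lemma}

\begin{proof}
Write $p=p(4\vw,\vx)=\P[\vyh_{\vv}\ne\vyh_{\vw}]$ and $\kappa=\kappa(\vx)$.

\emph{Step 1: the function $g$.} With $p_{\va}=\P[\vyh_{\vv}=\va]$, the two draws disagree with probability $\sum_{\va}p_{\va}(1-p_{\va})$. This is at least $p/2$ by \eqref{eq:half} applied to $4\vw$, and at most $2p$ by a union bound. Also $|\E\,\ell(\vy,\vyh_{\vv})-\ell(\vy,\vyh_{\vw})|\le p$. Therefore
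\begin{equation}\label{eq:gsandwich}
\ell(\vy,\vyh_{\vw})\le\E_{Q_{\vw}}\,g\le\ell(\vy,\vyh_{\vw})+5p,
\end{equation}
which proves \eqref{eq:costg}.

\emph{Step 2: splitting the loss.} We have $h(\vw+\veps)=(\vw+\veps)\cdot\Dp(\vyt,\vy)$ and $h(\vw)=\vw\cdot\Dp(\vyh_{\vw},\vy)$. Hence
\begin{equation}\label{eq:split}
\ld=T+\tau\big[h(\vw+\veps)-h(\vw)\big],\qquad
T=\Phi(\alpha t)\,\ell(\vy,\vyt)+\tau\,\vw\cdot\Dp(\vyh_{\vw},\vyt).
\end{equation}
Both terms of $T$ are nonnegative. We claim that
\begin{equation}\label{eq:T}
T\ge\ell(\vy,\vyh_{\vw})-2p\qquad\text{if }\tau\kappa\ge4 .
\end{equation}
For every $\va\ne\vyh_{\vw}$, the probability that $\vv$ scores $\va$ above $\vyh_{\vw}$ is at most $p$. That is,
\[
\Phi\big(-4\,\vw\cdot\np(\vyh_{\vw},\va)\big)\le p .
\]
If $\vyt\ne\vyh_{\vw}$, put $b=\vw\cdot\np(\vyh_{\vw},\vyt)\ge0$. Then $2p\ge2\Phi(-4b)\ge1-8b/\sqrt{2\pi}\ge1-4b$, and so $T\ge\tau\kappa b\ge4b\ge1-2p$. If $\vyt=\vyh_{\vw}\ne\vy$, then $\alpha t\ge4\,\vw\cdot\np(\vyh_{\vw},\vy)$, and so $\Phi(\alpha t)\ge1-p$. If $\vyt=\vyh_{\vw}=\vy$, the cost is zero. In each case \eqref{eq:T} holds.

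\emph{Step 3: smoothing by convexity.} Let $H(s)=\E\,h(\vw+s\vxi)$. This function is convex and even, so it is nondecreasing for $s\ge0$. The point $\vw+\vxi/4+\veps/2$ is the midpoint of $\vw+\veps$ and $\vw+\vxi/2$. Hence
\begin{align*}
h(\vw+\veps)&\ge2\,\E_{\vxi}\,h(\vw+\vxi/4+\veps/2)-H(1/2)\\
&=\E_{Q_{\vw}}Z+2H(\sqrt5/4)-H(1/2)\ \ge\ \E_{Q_{\vw}}Z+H(1/2).
\end{align*}
Next, bound the maximum defining $h(\vw+\vxi/2)$ from below by its value at the label $\vyh_{\vw+\vxi/4}$. Taking expectations gives $H(1/2)\ge H(1/4)+S(4\vw,\vx)/4$. Since $H(1/4)\ge h(\vw)$, Lemma~\ref{lem:iso} yields
\begin{equation}\label{eq:smooth}
h(\vw+\veps)-h(\vw)\ge\E_{Q_{\vw}}Z+\frac{\kappa\,p}{4\sqrt{2\pi}} .
\end{equation}

If $\tau\kappa\ge75$, then $\tau\kappa/(4\sqrt{2\pi})\ge7$, and \eqref{eq:split}, \eqref{eq:T} and \eqref{eq:smooth} give
\[
\ld\ge\ell(\vy,\vyh_{\vw})+5p+\tau\,\E_{Q_{\vw}}Z .
\]
Now \eqref{eq:gloss} follows from \eqref{eq:gsandwich}. If $\tau\kappa<75$, it follows from \eqref{eq:split}, \eqref{eq:smooth}, $T\ge0$ and $g\le3$.
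\end{proof}

The variable $Z$ has mean zero over $\veps$. So when $\tau\kappa(\vx)\ge75$, the mean of $\ld$ over $\veps$ bounds both the cost of $\vyh_{\vw}$ and the probit loss of $4\vw$, for every $\vw$. This is a counterpart of Lemma~2 of \citet{KarmonKeshet15} with no condition on the margin.

\begin{theorem}[Generalization of dithered orbit loss]\label{thm:generalization}
Fix $\alpha\ge4$ and $\tau,\lambda>0$. With probability at least $1-\delta$ over the examples and their noise vectors, every $\vw\in\Hc$ satisfies
\[
L(\vw)\le J_m(\vw)+\frac{16(\tau^2+3)}{\lambda}+\frac{\lambda}{32m}\ln\frac1\delta
+\frac3m\,\#\{i:\tau\kappa(\vx_i)<75\}.
\]
The same bound holds for $L_{probit}(4\vw)$.
\end{theorem}

\begin{proof}
Take $\theta=(\vv,\vv')$ and $f=g+\tau Z$. Given $\theta$ and $(\vx,\vy)$, the variable $Z$ is a $1$-Lipschitz function of $\veps$ with mean zero, while $g\in[0,3]$ does not depend on $\veps$. Integrating first over $\veps$ and then over $(\vx,\vy)$ shows that $f$ has mean $\E\,g$ and is $(\tau^2+9/4)$-sub-Gaussian. Apply Theorem~\ref{thm:pb} with $P=Q_{\bm0}$ and $\gamma=\lambda/32$, noting that $\mathrm{KL}(Q_{\vw}\|Q_{\bm0})=16\|\vw\|^2$. The population term is at least $L(\vw)$ by \eqref{eq:costg}, and at least $L_{probit}(4\vw)$ by the definition of $g$. The empirical term is bounded by \eqref{eq:gloss}.
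\end{proof}

The last term of the bound does not depend on $\vw$, and it vanishes when $\tau\ge75/\inf_{\vx}\kappa(\vx)$. After scaling to unit diameter, the usual multiclass features have $\kappa=1$, and integer-valued features of diameter $D$ have $\kappa\ge1/D$. We have not optimized the constants.

The number of labels affects the bound only through $J_m$. We quantify this effect against a comparator that has a margin. Write $\mu(\vu,\vx)=\min_{\va\ne\vyh_{\vu}}\vu\cdot\np(\vyh_{\vu},\va)$ for the margin of the predicted label, whether or not that label is correct. It is convenient to drop the factor $\Phi(\alpha t)$ and define
\begin{gather*}
F(\vw)=F(\vw,\veps,\vx,\vy)=\ell(\vy,\vyt)+\tau\,\veps\cdot\Dp(\vyt,\vy),\\
R(\vw)=\E\,F(\vw)=L_{probit}(\vw)+\tau\,\E_{\vx}S(\vw,\vx).
\end{gather*}
Then
\begin{equation}\label{eq:envelope}
-\tau W\le\ld\le F\le1+\tau W .
\end{equation}

\begin{corollary}[Rate of convergence]\label{cor:rate}
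Suppose that $K(\vx)\le K$ and $\kappa(\vx)\ge\kappa>0$ for all $\vx$. Fix $0<\eta\le1$ and set
\[
\alpha\ge4,\qquad \tau=75/\kappa,\qquad c=\sqrt{2\ln(Km)}/\eta,\qquad \lambda=6\tau\sqrt m/c .
\]
If $J_m(\vwh)\le\inf J_m+1/m$, then for every $\vu$ with $\|\vu\|\le1$,
\[
\E\,L(\vwh)\le L(\vu)+\big(1+\tau\sqrt{2\ln K}\big)\,\P[\mu(\vu,\vx)<\eta]+10\,\tau\sqrt{\frac{\ln(Km)}{\eta^2m}} .
\]
\end{corollary}

\begin{proof}
Integrate the tail bound of Theorem~\ref{thm:generalization} and compare $\vwh$ with $c\vu$. By \eqref{eq:envelope},
\[
\E\,L(\vwh)\le R(c\vu)+\frac{\lambda c^2}{2m}+\frac1m+\frac{16(\tau^2+3)}\lambda+\frac{\lambda}{32m}.
\]
Suppose that $\mu(\vu,\vx)\ge\eta$. If $\vyh_{c\vu+\veps}=\va\ne\vyh_{\vu}$, then the standard normal variable $N_{\va}=\veps\cdot\np(\va,\vyh_{\vu})$ is at least $c\eta$. Thus
\[
p(c\vu,\vx)\le\sum_{\va\ne\vyh_{\vu}}\P[N_{\va}\ge c\eta],\qquad
S(c\vu,\vx)\le\sum_{\va\ne\vyh_{\vu}}\E\big[N_{\va}\,\I\{N_{\va}\ge c\eta\}\big].
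\]
Both sums are at most $Ke^{-c^2\eta^2/2}=1/m$. For the other inputs, $p\le1$ and $S\le\E\max_{\va}\veps\cdot\Dp(\va,\vyh_{\vu})\le\sqrt{2\ln K}$. Hence
\[
R(c\vu)\le L(\vu)+(1+\tau)/m+\big(1+\tau\sqrt{2\ln K}\big)\,\P[\mu(\vu,\vx)<\eta].
\]
Since $\tau\ge75$ and $c\ge1$,
\[
\frac{\lambda c^2}{2m}+\frac{16(\tau^2+3)}\lambda+\frac{\lambda}{32m}+\frac{2+\tau}m
\le(3+2.7+0.2+1.1)\frac{\tau c}{\sqrt m}=\frac{7\tau c}{\sqrt m},
\]
and $7\sqrt2<10$.
\end{proof}

We now turn to consistency. Here $\tau$ is an arbitrary positive constant, and we assume neither a lower bound on $\kappa(\vx)$ nor an upper bound on $K(\vx)$. We begin with the benchmark. Let $L^+(\vw)$ be the expectation of the largest cost among the highest-scoring labels of $\vw$.

\begin{lemma}\label{lem:benchmark}
Tie-free vectors exist, and $L^*=\inf_{\vw}L_{probit}(\vw)=\inf_{\vw}R(\vw)=\inf_{\vw}L^+(\vw)$.
\end{lemma}

\begin{proof}
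Let $\veps^{(n)}$ have coordinates $\epsilon_j$ for $j\le n$ and $2^{-j}\epsilon_j$ for $j>n$. Almost surely $\veps^{(n)}\in\Hc$. Its inner product with any nonzero vector is a nondegenerate normal variable. By Fubini's theorem, $\vw+\veps^{(n)}$ and $\vw+\veps^{(0)}/n$ are therefore almost surely tie-free for each fixed $\vw$.

For each $\vx$, the scores of $\vw+\veps^{(n)}$ converge almost surely to those of $\vw+\veps$, which have a unique maximizer. Bounded convergence gives $L^*\le\E\,L(\vw+\veps^{(n)})\to L_{probit}(\vw)$. Moreover, $L_{probit}\le R$ by Lemma~\ref{lem:iso}. Similarly, the prediction of $\vw+\veps^{(0)}/n$ is eventually one of the highest-scoring labels of $\vw$, so Fatou's lemma gives $L^*\le L^+(\vw)$.

Conversely, let $\vu$ be tie-free, so that $L^+(\vu)=L(\vu)$. Almost surely $\vyh_{c\vu+\veps}=\vyh_{\vu}$ for all large $c$. By \eqref{eq:norm}, \eqref{eq:envelope} and dominated convergence,
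\[
\lim_{c\to\infty}R(c\vu)=L(\vu)+\tau\,\E[\veps\cdot\Dp(\vyh_{\vu},\vy)]=L(\vu).\qedhere
\]
\end{proof}

The minimizer sees the noise vectors and might adapt to them. The next lemma shows that it gains nothing by doing so unless its norm is at least of order $\sqrt m$. The reason is that the noise makes near-ties unlikely, uniformly in $\vw$.

\begin{lemma}\label{lem:uniform}
Fix $\tau\ge0$ and let $\alpha=\alpha_m\to\infty$. With probability one, every sequence $\vw_m\in\Hc$ with $\|\vw_m\|^2/m\to0$ satisfies
\[
\liminf_{m\to\infty}\Big[\frac1m\sum_{i=1}^m\ld(\vw_m,\veps_i,\vx_i,\vy_i)-R(\vw_m)\Big]\ge0 .
\]
\end{lemma}

\begin{proof}
Fix positive rationals $M,r,s,\gamma$ and put $B=1+2\tau M$. Let $\gap(\vu)$ be the difference between the two highest scores that $\vu$ assigns on the input $\vx$. Abbreviate $W=W(\veps,\vx)$ and define
\begin{align*}
f(\vv)&=\I\{W\le M\}\,\big[F(\vv)-B\,\I\{\gap(\vv+\veps)\le2r\}\big],\\
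U(\veps,\vx)&=2B\,\P_{\vxi}[sW(\vxi,\vx)>r]+(1+\tau W)\,\I\{W>M\}.
\end{align*}
We claim that for every $\vw$, with $\vv=\vw+s\vxi$,
\begin{align}
\ld(\vw)&\ge\E_{\vxi}f(\vv)-\Phi(-\alpha r)-U,\label{eq:one}\\
\E_{\vxi}f(\vv)&\ge F(\vw)-2B\,\I\{\gap(\vw+\veps)\le3r\}-U.\label{eq:two}
\end{align}
If $W>M$, then $f=0$ and both claims follow from \eqref{eq:envelope}.

Suppose that $W\le M$. Then $\ld$ and $F$ take values in a common interval of length $B$, so $f(\vv)$ differs from each of $\ld(\vw)$ and $F(\vw)$ by at most $2B$. The first term of $U$ therefore pays for the event $sW(\vxi,\vx)>r$. Outside this event, replacing $\vw$ by $\vv$ changes each score difference by at most $r$, and we argue as follows.
\begin{itemize}
\item If $\gap(\vv+\veps)\le2r$, then $f(\vv)=F(\vv)-B\le\ld(\vw)$. Otherwise $\vv+\veps$ and $\vw+\veps$ predict the same label, so $f(\vv)=F(\vw)$, and $\gap(\vw+\veps)>r$. By \eqref{eq:norm}, either $\vyt=\vy$ or $t>r$. In both cases $\ld(\vw)\ge F(\vw)-\Phi(-\alpha r)$. This proves \eqref{eq:one}.
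\item If $\gap(\vw+\veps)>3r$, then the two predictions agree and $\gap(\vv+\veps)>2r$, so $f(\vv)=F(\vw)$. This proves \eqref{eq:two}.
\end{itemize}

Given $\vx$, each score difference of $\vw+\veps$ is normal with standard deviation at least $\kappa(\vx)$. A union bound over pairs of labels shows that, for every $\vw$,
\[
\P_{\veps,\vx}[\gap(\vw+\veps)\le3r]\le\pi(r):=\E_{\vx}\min\{1,\ 2rK(\vx)^2/\kappa(\vx)\}.
\]
By bounded convergence, $\pi(r)\to0$ as $r\to0$.

The function $f$ takes values in an interval of length $2B$. Apply Theorem~\ref{thm:pb} with $P=\Nc(\bm0,s^2\bm I)$, $Q=\Nc(\vw,s^2\bm I)$, $\nu=B^2$ and $\delta=1/m^2$. Use \eqref{eq:one} on the sample and \eqref{eq:two} on the population. By the Borel--Cantelli lemma, almost surely, for all large $m$ and all $\vw$,
\begin{multline*}
R(\vw)-\frac1m\sum_{i=1}^m\ld(\vw,\veps_i,\vx_i,\vy_i)
\le\Phi(-\alpha_mr)+\frac1m\sum_{i=1}^mU(\veps_i,\vx_i)+\E\,U\\
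+2B\pi(r)+\frac{B^2}{2\gamma}+\frac\gamma m\Big(\frac{\|\vw\|^2}{2s^2}+2\ln m\Big).
\end{multline*}
The function $U$ is integrable and does not involve $\vw$. By the strong law of large numbers, along any sequence with $\|\vw_m\|^2/m\to0$ the right-hand side tends to
\[
2\,\E\,U+2B\pi(r)+B^2/(2\gamma).
\]
With probability one this holds for all rational choices of the parameters at once. Let $\gamma\to\infty$, then $s\to0$, then $r\to0$, and finally $M\to\infty$. The limit is zero by \eqref{eq:norm}.
\end{proof}

\begin{theorem}[Consistency of dithered orbit loss]\label{thm:consistency}
Fix any $\tau>0$. In \eqref{eq:objective}, let $\alpha=\alpha_m$ and $\lambda=\lambda_m$ satisfy
\[
\alpha_m\to\infty,\qquad\lambda_m\to\infty,\qquad\lambda_m/m\to0 .
\]
Then, for every distribution $\rho$, the following holds with probability one. Every sequence $\vwh_m$ with $J_m(\vwh_m)-\inf_{\vw}J_m(\vw)\to0$ satisfies
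\[
\lim_{m\to\infty}L(\vwh_m)=L^*
\qquad\text{and}\qquad
\lim_{m\to\infty}\ \sup_{c\ge1}\big|L_{probit}(c\,\vwh_m)-L^*\big|=0 .
\]
\end{theorem}

\begin{proof}
Comparing $\vwh_m$ with $\bm0$ and using \eqref{eq:envelope} gives
\[
\frac{\lambda_m}{2m}\|\vwh_m\|^2\le1+\frac{2\tau}m\sum_{i=1}^mW(\veps_i,\vx_i)+o(1).
\]
The right-hand side is almost surely bounded. Since $\lambda_m\to\infty$, we get $\|\vwh_m\|^2/m\to0$, so Lemma~\ref{lem:uniform} applies to $\vwh_m$.

By Lemma~\ref{lem:benchmark}, there are fixed vectors $\vu_k$ with $R(\vu_k)\to L^*$. Almost surely, for every $k$,
\[
\limsup_m R(\vwh_m)\le\limsup_mJ_m(\vwh_m)\le\limsup_mJ_m(\vu_k)\le R(\vu_k).
\]
The last step uses $\ld\le F$, the strong law, and $\lambda_m/m\to0$. Thus $\limsup_mR(\vwh_m)\le L^*$. But $R=L_{probit}+\tau\,\E_{\vx}S$, where $L_{probit}\ge L^*$ and $S\ge0$. It follows that
\begin{equation}\label{eq:both}
L_{probit}(\vwh_m)\to L^*\qquad\text{and}\qquad\E_{\vx}S(\vwh_m,\vx)\to0 .
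\end{equation}

For every $\kappa_0>0$, Lemma~\ref{lem:iso} gives
\[
\E_{\vx}\,p(\vwh_m,\vx)\le\P[\kappa(\vx)<\kappa_0]+\frac{\sqrt{2\pi}}{\kappa_0}\,\E_{\vx}S(\vwh_m,\vx).
\]
Letting $m\to\infty$ and then $\kappa_0\to0$ shows that $\E_{\vx}\,p(\vwh_m,\vx)\to0$.

Finally, if $\vyh_{\vw}$ is the unique maximizer for $\vw+\veps$, then it is also the unique maximizer for $c\vw+\veps$ whenever $c\ge1$. Hence, for all $c\ge1$,
\[
|L_{probit}(c\vw)-L(\vw)|\le\E_{\vx}\,p(c\vw,\vx)\le\E_{\vx}\,p(\vw,\vx).
\]
Together with \eqref{eq:both}, this proves both limits.
\end{proof}

The generalization bound of \citet{KarmonKeshet15} evaluates the loss at $\vw/\sigma$, and their consistency argument takes $\sigma=1/\ln m$. If we likewise evaluate $\ld$ at $(\ln m)\vw$, a change of variables turns our conditions into $\lambda_m/\ln^2m\to\infty$ and $\lambda_m/(m\ln^2m)\to0$. Every sequence allowed in their Theorem~5 satisfies these. We then obtain their intended conclusion, $L_{probit}((\ln m)\vwh_m)\to L^*$, along with the conclusion for the deterministic decoder.

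The proof of the first limit in \eqref{eq:both} also works with $\tau=0$ and with $F$ in place of $\ld$. So the probit consistency theorem of \citet{McAllesterKeshet11} remains true when each expectation in the training objective is replaced by one fixed sample. For the deterministic decoder, however, $\tau>0$ is needed. Take one input and three labels with scalar features $-1/2$, $0$ and $1/2$. Let the last label be the target, let only the middle label have positive cost, equal to $1$, and let ties favor the middle label. With $\tau=0$ the minimizer is almost surely $\bm0$. Its risk is $1$, while $L^*=0$.

\section{Lower Bounds}\label{sec:lower}

This section explains why the orbit loss has to be changed, and why the rate of Corollary~\ref{cor:rate} cannot be substantially improved. The first two results use the following binary problem. The input is a unit vector, the target is always $0$, the cost is the 0-1 loss, and
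\begin{equation}\label{eq:binary}
\vphi(\vx,0)=\bm0,\qquad\vphi(\vx,1)=-\vx .
\end{equation}
We write $\ve_j$ for the standard basis vectors.

\subsection{The orbit loss}

\begin{proposition}\label{prop:orbit}
For every sample and every $\lambda>0$, no nonzero vector minimizes
\[
\frac1m\sum_{i=1}^m\bar\ell_{orbit}(\vw,\vx_i,\vy_i)+\frac\lambda{2m}\|\vw\|^2 .
\]
There is a one-dimensional problem with $L^*=0$ in which the minimizer $\vwh_m$ exists and $L_{probit}((\ln m)\vwh_m)=1/2$ for all $m$.
\end{proposition}

\begin{proof}
Halving $\vw$ changes no prediction. Since $\vw\cdot\np(\vyh_{\vw},\vy)\ge0$, it does not increase the orbit loss, and for $\vw\ne\bm0$ it strictly decreases the regularizer. For the second statement, take \eqref{eq:binary} with $\vx=\ve_1$ and ties favoring label $0$. The objective vanishes at $\bm0$, which is therefore the minimizer. We have $L_{probit}(\bm0)=1/2$ and $L(\ve_1)=0$.
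\end{proof}

This contradicts Theorem~5 of \citet{KarmonKeshet15}. Assuming that the minimizer satisfies their margin condition would make that theorem vacuous, because $\bm0$ has no margin.

\subsection{Inference without perturbation}

Call an objective \emph{plain} if it has the form
\[
J_m(\vw)=\frac1m\sum_{i=1}^mG_m\big(\vy_i,\ \vyh_{\vw}(\vx_i),\ \Gamma_i(\vw)\big),
\]
where $\Gamma_i(\vw)$ is the Gram matrix of $\vw$, $\vphi(\vx_i,\vy_i)$ and $\vphi(\vx_i,\vyh_{\vw}(\vx_i))$, and $G_m$ is any real function that is bounded below. This covers the orbit loss, the perceptron loss and the cost itself, at any scale and with any nonnegative regularizer that depends on $\|\vw\|$.

\begin{theorem}[Inconsistency of plain objectives]\label{thm:plain}
For every sequence of plain objectives, there is an infinite-dimensional binary problem with $L^*=0$ such that, for infinitely many $m$, almost surely
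\[
\inf\{J_m(\vw):L(\vw)\ge1/2\}=\inf_{\vw}J_m(\vw).
\]
\end{theorem}

Thus no choice of positive optimization tolerances gives a plain objective the guarantee of Theorem~\ref{thm:consistency}. The proof uses a coordinate that happens to be constant on the sample, a device from \citet{SSSS10}.

\begin{proof}
Use \eqref{eq:binary} with ties favoring label $1$, so that the prediction is correct exactly when $\vw\cdot\vx>0$. Under $\rho_1$, let $\vx=\ve_1$. Under $\rho_2$, let $x_j=2^{-j/2}s_j$, where $s_1=1$ and $s_2,s_3,\dots$ are independent uniform signs. In both cases $\ve_1$ is tie-free and has zero risk.

A correct example contributes a value $a_m(r)$ that depends only on $r=\|\vw\|>0$. An incorrect one contributes a value $b_m(r,q)$, where $r=\|\vw\|\ge0$ and $q=\vw\cdot\vx\in[-r,0]$. Let $a_m^*$ and $b_m^*$ be the infima of these functions. Then $J_m\ge\min\{a_m^*,b_m^*\}$.

Suppose that $b_m^*\le a_m^*$. Under $\rho_1$, the vector $q\ve_1+\sqrt{r^2-q^2}\,\ve_2$ has objective $b_m(r,q)$ and risk $1$. Such vectors approach the infimum.

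Suppose instead that $a_m^*<b_m^*$. Under $\rho_2$, almost surely some $j\ge2$ has $s_j=1$ in all $m$ examples. The vector $r\ve_j$ then has objective $a_m(r)$ and risk $1/2$. Such vectors approach the infimum.

One of the two cases occurs for infinitely many $m$.
\end{proof}

The theorem concerns basis-independent objectives over the whole space. In a fixed finite dimension with finitely many labels, minimizing the empirical cost is consistent \citep[see][]{Daniely14}. One could therefore also restrict $\vw$ to a slowly growing set of coordinates. That approach depends on a choice of basis, and it gives no rate in terms of the norm and the margin.

\subsection{Sample size}

\begin{theorem}[Minimax lower bound]\label{thm:minimax}
Let $K=2^k$ with $k\ge1$, and let $0<\eta\le1/2$. There are a cost and a feature map with $K$ labels and $\kappa\equiv1$ that have the following property. For every $m$ and every learning algorithm, there are a distribution and a unit vector $\vu$, with $\mu(\vu,\vx)\ge\eta$ for all $\vx$, such that the expected risk of the algorithm is at least
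\[
L(\vu)+\frac1{24}\min\Big\{1,\sqrt{\frac{\log_2K}{\eta^2m}}\Big\}.
\]
\end{theorem}

The proof is Assouad's method \citep[see][]{Tsybakov09}. The factor $\log K$ arises as it does in multi-instance learning \citep{Sabato12}.

\begin{proof}
Let $\Yc=\{\pm1\}^k$ and $\ell(\vy,\va)=\I\{y_1\ne a_1\}$. Put $n=\lfloor1/(2\eta^2)\rfloor\ge1/(4\eta^2)$. The inputs are the $N=nk$ pairs $(i,j)$ with $1\le i\le n$ and $1\le j\le k$. Let $\sigma_j$ exchange coordinates $1$ and $j$ of a label. With orthonormal vectors $\ve_{i,\va}$, set
\[
\vphi((i,j),\va)=\ve_{i,\sigma_j(\va)}/\sqrt2 .
\]
The features of distinct labels are at distance $1$. For a sign matrix $s\in\{\pm1\}^{n\times k}$ with rows $s_i$, let $\vu_s=n^{-1/2}\sum_i\ve_{i,s_i}$. On input $(i,j)$, this unit vector predicts $\sigma_j(s_i)$, whose first coordinate is $s_{ij}$. Its margin is $1/\sqrt{2n}\ge\eta$.

Let $\theta=\frac13\min\{1,\sqrt{N/m}\}$. Under $\rho_s$, the input is uniform, $y_1=s_{ij}$ with probability $(1+\theta)/2$, and the other coordinates of $\vy$ equal $1$. The risk of any predictor exceeds $L(\vu_s)$ by $\theta$ times the fraction of inputs on which its first coordinate differs from $s_{ij}$.

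If $s$ and $s'$ differ in one entry, the divergence between the two sample distributions is
\[
\frac mN\,\theta\ln\frac{1+\theta}{1-\theta}\le\frac{3m\theta^2}N\le\frac13 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniformly random $s$, the algorithm therefore errs on each entry with probability at least $1/4$. So for some $s$ its expected excess risk is at least $\theta/4$. The claim follows from $N\ge k/(4\eta^2)$.
\end{proof}

On these problems the margin-violation term of Corollary~\ref{cor:rate} is zero. For $m\le K^{C}$, the upper and lower bounds then agree up to a factor that depends only on $C$. This is the usual regime in structured prediction, where $K$ is exponential in the length of the output. In this regime, and for separation bounded below, additional inference operations cannot improve the worst-case rate.

\section{Discussion and Future Work}\label{sec:discussion}

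One ordinary inference per example suffices for consistency in the strong sense, provided that it is made at perturbed weights. The perturbation keeps weights of moderate norm from overfitting, and the covariance term transfers the guarantee to the deterministic decoder. Without a perturbation, no plain objective has this guarantee.

The finite-sample analysis leaves three questions open. The rate in Corollary~\ref{cor:rate} depends on the separation of the features, although consistency does not, and we do not know whether a single inference forces this dependence. For a fixed number of labels, our upper and lower bounds differ by a factor of $\sqrt{\ln m}$. Finally, Theorem~\ref{thm:generalization} does not yield a faster rate when the training loss is small.

The main practical question is optimization. We have counted the inferences needed to evaluate the objective, and we have neither bounded the number needed to minimize it nor run experiments. It would be useful to find a one-inference update rule that responds to the jumps of the covariance term and has low variance.

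\end{document}
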